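# Symmetries of Urysohn Fields and the Core of a Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Urysohn field is a universal and homogeneous 1-Lipschitz map $\pi\colon U\to B$ between Polish metric spaces. We determine how much of $\pi$ can be recovered from the metric of $U$. Every Polish metric space has a canonical quotient, its *core*, and two Urysohn fields have isometric domains exactly when their targets have isometric cores. This follows from a Galois correspondence: the nontrivial closed subgroups of $\mathrm{Iso}(U)$ normalized by $\mathrm{Aut}(\pi)$ are classified by a quotient of $B$ with a ball-intersection property, together with a closed group of isometries of that quotient. We also classify the double cosets of $\mathrm{Aut}(\pi)$ and compute the core of every separable real Banach space. As applications, the double automorphisms of the ultimate Urysohn field form a maximal closed subgroup of the isometry group of Urysohn space, and bounded $\mathbb R$-trees yield continuum many non-conjugate closed subgroups that are maximal as abstract subgroups.

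*2020 Mathematics Subject Classification:* 51F30, 22F50, 46B04.

## 1 Introduction

This paper studies the relation between a universal function and the geometry of its domain. Anbouhi, Mio and Okutan [1] model functional data by *fields*, that is, 1-Lipschitz maps between Polish metric spaces. For each target $B$ they construct a Urysohn field $\pi\colon U_B\to B$, which contains all fields over $B$. Its symmetries come in two kinds: *automorphisms* preserve the values of $\pi$, while *double automorphisms* change them by an isometry of $B$. The domain has a third symmetry group, which is defined without reference to $\pi$:
$$\mathrm{Aut}(\pi)\le \mathrm{DAut}(\pi)\le \mathrm{Iso}(U_B).$$

Suppose that the function values are erased and only the distances in $U_B$ are kept. Can the function be recovered? Equivalently, does every isometry of the domain respect the field? The answer is sensitive to the target. If $B$ is the real line, then $U_B$ is the Urysohn space $\mathbb U$, exactly as for a one-point target. If $B$ is the Euclidean plane, we show that the distances determine $\pi$ up to an isometry of the plane.

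We have three aims: (i) to describe all relative positions of two Urysohn fields over $B$ on one domain; (ii) to find all closed groups between $\mathrm{Aut}(\pi)$ and $\mathrm{Iso}(U_B)$; (iii) to classify the spaces $U_B$ up to isometry.

### 1.1 Main Results

One notion governs all three problems. A field $p\colon B\to C$ is *soft* if finitely many closed balls $\bar B(b_i,r_i)$ have a common point in $p^{-1}(c)$ whenever $d(b_i,b_j)\le r_i+r_j$ and $d(p(b_i),c)\le r_i$ for all $i,j$. We then call $p$ a *soft quotient* of $B$. Below, $\pi\colon U\to B$ is a Urysohn field over an arbitrary Polish metric space.

**Double Cosets.** To $g\in\mathrm{Iso}(U)$ we attach the relation $R_g=\{(\pi x,\pi gx):x\in U\}$. Theorem 3.4 shows that $R_g$ is a complete invariant of the double coset $\mathrm{Aut}(\pi)\,g\,\mathrm{Aut}(\pi)$. The relations that occur are the closed subsets of $B\times B$ whose two projections are soft for the max metric.

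**Closed Subgroups.** For a soft quotient $p\colon B\to C$ and a closed subgroup $\Gamma\le\mathrm{Iso}(C)$, let $G(p,\Gamma)$ consist of the isometries $g$ of $U$ such that $p\pi g=\gamma p\pi$ for some $\gamma\in\Gamma$.

**Theorem 4.5** (abridged). *The nontrivial closed subgroups of $\mathrm{Iso}(U)$ normalized by $\mathrm{Aut}(\pi)$ are exactly the groups $G(p,\Gamma)$. The group determines $(p,\Gamma)$ up to an isometry of the target of $p$.*

**The Core.** A space is *reduced* if all its soft quotients are isometries.

**Theorem 5.2** (abridged). *Every Polish metric space $B$ has a unique soft quotient with reduced target, denoted $\mathrm{core}(B)$. The spaces $U_B$ and $U_{B'}$ are isometric if and only if $\mathrm{core}(B)$ and $\mathrm{core}(B')$ are. Moreover, $\mathrm{Iso}(U_B)=\mathrm{DAut}(\pi)$ if and only if $B$ is reduced.*

The core of a separable real Banach space is its quotient by the largest M-ideal that is an $L_1$-predual (Proposition 5.3).

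**Maximal Subgroups.** The Urysohn field over $\mathbb U$ is the *ultimate Urysohn field* of [1, Theorem 3.14].

**Theorem 6.1** (abridged). *Let $B$ be $\mathbb U$ or a complete separable $\mathbb R$-tree with more than one point. Then $U$ is isometric to $\mathbb U$, and $\mathrm{DAut}(\pi)$ is maximal among the proper closed subgroups of $\mathrm{Iso}(U)$. It is maximal among all proper subgroups if and only if $B$ is bounded.*

### 1.2 Additional Remarks on Related Work

Universal homogeneous Lipschitz maps were constructed earlier by Doucha [4, Theorem 2.20], whose statement takes $\mathbb U$ as the domain. For the Urysohn fields of [1], the domain is $\mathbb U$ precisely when $B$ is finitely hyperconvex. This special case of our classification is elementary, and is close to Kubiś's characterization of the 1-Lipschitz retracts of $\mathbb U$ [6]. We know of no earlier classification of the other domains, or of the intermediate groups.

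Classifying the closed overgroups of an automorphism group is a familiar problem for countable structures; a model is Thomas's theorem on the random graph [13]. For $\mathbb U$, Melleray [8] showed that the pointwise stabilizers of two finite sets topologically generate the stabilizer of their intersection. Tent and Ziegler [12] studied the normal subgroups of $\mathrm{Iso}(\mathbb U)$, and our Proposition 4.1 uses the commutator technique customary in that subject. The idea of studying subgroups through a semigroup of correspondences appears in Uspenskij's work on the bounded Urysohn space [14].

The term "soft" is borrowed from the analogous topological notion of Shchepin [11]. The fibers of a soft field satisfy the finite version of the external hyperconvexity of Aronszajn and Panitchpakdi [2]. To intersect such sets, we adapt an alternating argument of Miesch [9] and Miesch–Pavón [10, Lemma 2.5] to ambient spaces with no convexity assumption.

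### 1.3 Organization

Section 2 develops soft fields. Section 3 treats pairs of Urysohn fields and double cosets, and Section 4 proves the Galois correspondence. Cores and maximal subgroups occupy Sections 5 and 6. Section 7 lists some remaining questions. The proof of one technical lemma is placed in the appendix.

## 2 Preliminaries

A Polish space means a nonempty complete separable metric space. Products carry the max metric, isometries are bijective, and composition of maps is written by juxtaposition. The group $\mathrm{Iso}(X)$ has the Polish topology of pointwise convergence.

A function $f\colon A\to[0,\infty)$ on a subset $A\subseteq X$ is *Katětov* if $|f(a)-f(a')|\le d(a,a')\le f(a)+f(a')$ for all $a,a'\in A$. A point $x$ *realizes* $f$ if $d(x,\cdot)=f$ on $A$.

**Definition 2.1.** A field $\pi\colon U\to B$ is *Urysohn* if, for every finite (possibly empty) $A\subseteq U$ and every $b\in B$, each Katětov function $f$ on $A$ with $f\ge d(b,\pi(\cdot))$ is realized in $\pi^{-1}(b)$.

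In particular, a Katětov function $f\ge d(x,\cdot)$ on a finite set is realized in the fiber through $x$. By iteration, every finite field extending a finite subfield of $\pi$ embeds in $\pi$ over that subfield.

**Theorem 2.2** ([1, Theorem 3.5 and Proposition 3.9]). *Every Polish space $B$ is the target of a Urysohn field. If $\pi\colon U\to B$ and $\pi'\colon U'\to B$ are Urysohn, then every isometry $\phi$ between finite (possibly empty) subsets of $U$ and $U'$ with $\pi'\phi=\pi$ extends to an isometry $h\colon U\to U'$ with $\pi'h=\pi$.*

We write $\mathrm{Aut}(\pi)$ for the group of $g\in\mathrm{Iso}(U)$ with $\pi g=\pi$. We write $\mathrm{DAut}(\pi)$ for the group of those $g$ with $\pi g=\gamma\pi$ for some $\gamma\in\mathrm{Iso}(B)$.

**Definition 2.3.** A *ball system* in a Polish space $X$ is a finite (possibly empty) family $(x_i,r_i)$ in $X\times[0,\infty)$ with $d(x_i,x_j)\le r_i+r_j$ for all $i,j$. A *solution* is a point $y$ with $d(y,x_i)\le r_i$ for all $i$.

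1. $X$ is *finitely hyperconvex* if every ball system has a solution.
2. A nonempty closed set $F\subseteq X$ is *Helly* if every ball system with $d(x_i,F)\le r_i$ has a solution in $F$.
3. A field $\pi\colon X\to B$ is *soft* if, for each $b\in B$, every ball system with $d(\pi x_i,b)\le r_i$ has a solution in $\pi^{-1}(b)$.

**Remark 2.4.**

(i) A field $\pi$ is soft if and only if it is onto, its fibers are Helly, and
$$d(x,\pi^{-1}(b))=d(\pi x,b)\qquad(x\in X,\ b\in B).\tag{1}$$
The distance in (1) is then attained. Hence an injective soft field is an isometry. Also, any field that is constant on the fibers of a soft field $\pi$ has the form $p\pi$ with $p$ 1-Lipschitz.

(ii) If a 1-Lipschitz map from a Polish space onto a metric space satisfies (1), then its target is Polish. Indeed, a sequence with summable steps lifts to a sequence with summable steps.

(iii) A Helly set is complete and has midpoints, so it is geodesic.

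(iv) Soft fields need not be product projections. If $\varphi\colon C\to[0,\infty)$ is 1-Lipschitz, then the projection of $\{(c,t)\in C\times\mathbb R:|t|\le\varphi(c)\}$ onto $C$ is soft, since pairwise intersecting compact intervals have a common point.

**Lemma 2.5.** *Let $\pi\colon X\to B$ and $p\colon B\to C$ be fields.*

*(i) If $\pi$ is Urysohn, then it is soft.*

*(ii) If $\pi$ is soft, then $p\pi$ is soft if and only if $p$ is soft.*

*(iii) If $\pi$ is Urysohn and $p$ is soft, then $p\pi$ is Urysohn.*

*(iv) If $\pi$ is soft and $q\colon Y\to B$ is a field, then the projection of $\{(x,y):\pi x=qy\}$ to $Y$ is soft.*

*Proof.* (i) Given a ball system with $d(\pi x_i,b)\le r_i$, put $f(x)=\min_i(r_i+d(x_i,x))$ on the set of centers. This function is Katětov and dominates $d(b,\pi(\cdot))$. A realization in $\pi^{-1}(b)$ solves the system.

(ii) Suppose that $p$ is soft and that $d(p\pi x_i,c)\le r_i$. Solve $(\pi x_i,r_i)$ by some $b\in p^{-1}(c)$, and then solve $(x_i,r_i)$ in $\pi^{-1}(b)$.

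Conversely, suppose that $p\pi$ is soft, and let $(b_i,r_i)$ be a ball system with $d(pb_i,c)\le r_i$. Inductively choose $x_k\in\pi^{-1}(b_k)$ solving $(x_i,d(b_i,b_k))_{i<k}$. Then $(x_i,r_i)$ is a ball system. Solve it over $c$ and apply $\pi$.

(iii) Given a Katětov function $f\ge d(c,p\pi(\cdot))$ on a finite set $A$, solve $(\pi a,f(a))_{a\in A}$ by some $b\in p^{-1}(c)$. Then realize $f$ over $b$.

(iv) Given a ball system $((x_i,y_i),r_i)$ with $d(y_i,y)\le r_i$, solve $(x_i,r_i)$ in $\pi^{-1}(qy)$. ∎

**Lemma 2.6.** *Let $X$ be a Polish space.*

*(i) A nonempty closed set $F$ is Helly provided that, for every ball system with $d(x_i,F)\le r_i$ and every $\epsilon>0$, the system $(x_i,r_i+\epsilon)$ has a solution in $F$.*

*(ii) The closure of an upward directed union of Helly sets is Helly.*

*(iii) If $F$ and $F'$ are Helly and $F\cap F'\neq\emptyset$, then every ball system with $d(x_i,F)\le r_i$ and $d(x_i,F')\le r_i$ has a solution in $F\cap F'$.*

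*Proof.* See the appendix. ∎

## 3 Pairs of Urysohn Fields

### 3.1 Joint Fields

The basic observation is that two Urysohn fields on one domain are always jointly Urysohn, however they are positioned.

**Proposition 3.1.** *Let $\pi_j\colon X\to B_j$, $j=1,2$, be soft. Put $\sigma=(\pi_1,\pi_2)$ and $R=\sigma(X)$. Then $R$ is closed in $B_1\times B_2$, and $\sigma\colon X\to R$ and both projections $R\to B_j$ are soft. If $\pi_1$ and $\pi_2$ are Urysohn, then so is $\sigma\colon X\to R$.*

*Proof.* For $(b_1,b_2)\in R$, the Helly sets $\pi_1^{-1}(b_1)$ and $\pi_2^{-1}(b_2)$ intersect. By (1) and Lemma 2.6(iii), every ball system with $d(\sigma x_i,(b_1,b_2))\le r_i$ has a solution in $\sigma^{-1}(b_1,b_2)$. Remark 2.4(ii) shows that $R$ is complete, hence closed. Thus $\sigma$ is soft, and the projections are soft by Lemma 2.5(ii).

Now let both fields be Urysohn. Fix $w\in X$, a finite set $A$, and a Katětov function $f\ge d(\sigma w,\sigma(\cdot))$ on $A$. Choose $x_0$ realizing $f$ with $\pi_1x_0=\pi_1w$, and put $D=d(x_0,w)$. Choose $x_1$ realizing $D+d(x_0,\cdot)$ on $A\cup\{x_0\}$ with $\pi_2x_1=\pi_2x_0$. Then
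$$d(\pi_1x_1,\pi_1w)\le d(x_1,x_0)=D,\qquad d(\pi_2x_1,\pi_2w)\le d(x_0,w)=D.$$
The pairs $(a,f(a))$ for $a\in A$, together with $(x_1,D)$, form a ball system. Since $\sigma$ is soft, it has a solution $x$ with $\sigma x=\sigma w$. For $a\in A$,
$$f(a)\ge d(x,a)\ge d(x_1,a)-D=f(a),$$
so $x$ realizes $f$. ∎

### 3.2 Soft Correspondences and Double Cosets

**Definition 3.2.** A *soft correspondence* on $B$ is a closed set $R\subseteq B\times B$ whose two projections to $B$ are soft. We write $R(b)=\{c:(b,c)\in R\}$, denote the transpose by $R^{-1}$, and put
$$R'\circ R=\{(a,c):(a,b)\in R\text{ and }(b,c)\in R'\text{ for some }b\}.$$

**Lemma 3.3.** *Each section $R(b)$ of a soft correspondence is Helly in $B$. If $c\in R(b)$, then $d(c,R(b'))\le d(b,b')$ for all $b'\in B$.*

*Proof.* The inequality follows from (1) for the first projection.

Let $(c_i,r_i)$ be a ball system with $d(c_i,R(b))\le r_i$, and put $s_i=r_i+\epsilon$. Choose $c_i'\in R(b)$ within $s_i$ of $c_i$. Softness of the second projection gives $(b_i,c_i)\in R$ within $s_i$ of $(b,c'_i)$. Since $d(b_i,b)\le s_i$, the family $((b_i,c_i),s_i)$ is a ball system in $R$, and it has a solution of the form $(b,c)$. Apply Lemma 2.6(i). ∎

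From now on, $\pi\colon U\to B$ is a Urysohn field, $K=\mathrm{Aut}(\pi)$, and $R_g=(\pi,\pi g)(U)$ for $g\in\mathrm{Iso}(U)$. Note that $R_{g^{-1}}=R_g^{-1}$.

**Theorem 3.4** (Classification of Double Cosets).

*(i) The map $g\mapsto R_g$ induces a bijection from $K\backslash\mathrm{Iso}(U)/K$ onto the set of soft correspondences on $B$.*

*(ii) For all $g,g'$, some $h\in Kg'KgK$ satisfies $R_h=R_{g'}\circ R_g$.*

*(iii) Let $\mathcal R$ be a nonempty upward directed family of soft correspondences. Then $g$ lies in the closure of $\{h:R_h\in\mathcal R\}$ if and only if $R_g\subseteq\overline{\bigcup\mathcal R}$. In particular, $g\in\overline{KhK}$ if and only if $R_g\subseteq R_h$.*

*Proof.* (i) The set $R_g$ depends only on $KgK$, and it is a soft correspondence by Proposition 3.1.

If $R_g=R_{g'}$, then $(\pi,\pi g)$ and $(\pi,\pi g')$ are Urysohn fields with the same target. Theorem 2.2 gives an isometry $k$ with $\pi k=\pi$ and $\pi gk=\pi g'$. Both $k$ and $g'k^{-1}g^{-1}$ lie in $K$, so $g'\in KgK$.

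For surjectivity, let $R$ be a soft correspondence with projections $p_1,p_2$, and take a Urysohn field $\tau\colon V\to R$. Each $p_j\tau$ is Urysohn by Lemma 2.5(iii), so $p_j\tau=\pi h_j$ for an isometry $h_j\colon V\to U$. Then $R_{h_2h_1^{-1}}=R$.

(ii) Let $T=\{(a,b,c):(a,b)\in R_g,\ (b,c)\in R_{g'}\}$. Its projections onto $R_g$ and $R_{g'}$ are soft by Lemma 2.5(iv), so its three coordinate maps $p_j$ are soft. Take a Urysohn field $\tau$ over $T$ and write $p_j\tau=\pi h_j$ as before. Then $R_{h_jh_i^{-1}}=(p_i,p_j)(T)$. By (i), $h_2h_1^{-1}\in KgK$ and $h_3h_2^{-1}\in Kg'K$. Hence $h=h_3h_1^{-1}$ is as required.

(iii) Necessity follows from the continuity of $\pi$. For sufficiency, fix distinct points $x_1,\dots,x_m\in U$ and $\epsilon>0$. Put $b_i=\pi x_i$ and $e_i=\pi gx_i$. By directedness, some $R\in\mathcal R$ has a point within $\epsilon/2$ of each $(b_i,e_i)$. Lemma 3.3 gives $d(e_i,R(b_i))\le\epsilon$.

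We choose $c_i\in R(b_i)$ inductively so that
$$d(c_i,e_i)\le\epsilon,\qquad d(c_i,c_j)\le d(x_i,x_j).\tag{2}$$
At step $i$, the pairs $(e_i,\epsilon)$ and $(c_j,d(x_j,x_i))$, $j<i$, form a ball system by the inductive hypothesis. Lemma 3.3 gives $d(c_j,R(b_i))\le d(x_j,x_i)$, and therefore a solution $c_i$ in the Helly set $R(b_i)$.

Adjoin to $\{gx_1,\dots,gx_m\}$ new points $y_i$, with values $c_i$ and distances
$$d(y_i,y_j)=d(x_i,x_j),\qquad d(y_i,gx_j)=d(x_i,x_j)+\epsilon.$$
By (2) this is a finite field, so we may take the $y_i$ in $U$.

Choose $h$ with $R_h=R$. The finite field $x_i\mapsto(b_i,c_i)$ embeds in the Urysohn field $(\pi,\pi h)$, say by $x_i\mapsto x_i'$. Theorem 2.2 gives $k,k'\in K$ with $kx_i=x'_i$ and $k'hx_i'=y_i$. Thus $R_{k'hk}=R$ and $d(k'hkx_i,gx_i)=\epsilon$ for every $i$. ∎

## 4 Closed Groups of Isometries

### 4.1 Subgroups Normalized by the Automorphisms

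**Proposition 4.1.** *Every nontrivial closed subgroup $N\le\mathrm{Iso}(U)$ normalized by $K$ contains $K$. In particular, $K$ is topologically simple.*

*Proof.* We begin with two observations.

(a) *If $\sigma$ is a Urysohn field on $U$, $A$ is finite and $x\notin A$, then some element of $\mathrm{Aut}(\sigma)$ fixes $A$ pointwise and moves $x$.* Indeed, in the fiber through $x$ we can realize the function equal to $d(x,\cdot)$ on $A$ and to a small $\epsilon>0$ at $x$. Then Theorem 2.2 applies. This also shows that $U$ has no isolated points.

(b) *The points moved by an isometry $g\ne1$ are dense in $U$.* Suppose that $g$ fixes a neighborhood of $x$ pointwise, and that $gu=v\neq u$. Put $t=d(x,u)=d(x,v)>0$. For small $\epsilon>0$, the function with values $\epsilon,\ t+\epsilon,\ t$ at $x,u,v$ is Katětov and dominates $d(x,\cdot)$. A realization is fixed by $g$ but is not equidistant from $u$ and $v$, a contradiction.

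For a finite set $A$, let $M_A$ be the pointwise stabilizer of $A$ in $N\cap K$.

*Step 1: $M_A$ is nontrivial.* Take $1\neq g\in N$. By (b), there is $y$ with $gy\notin A\cup g^{-1}A\cup\{y\}$. The field $(\pi,\pi g)$ is Urysohn over $R_g$, so by (a) it has an automorphism $l$ that fixes this finite set pointwise and moves $gy$. Both $l$ and $glg^{-1}$ belong to $K$. Hence $n=l^{-1}glg^{-1}$ lies in $N\cap K$. It fixes $A$ pointwise, and $n(gy)=l^{-1}gy\neq gy$.

Now fix $x\notin A$, let $r=d(x,A)\in(0,\infty]$, and set
$$\Sigma=\{z:\pi z=\pi x,\ d(z,\cdot)=d(x,\cdot)\text{ on }A\}.$$

*Step 2: $n$ moves a point of $\Sigma$.* We may assume that $nx=x$. By (b), there is $u$ with $v=nu\neq u$ and $t=d(x,u)=d(x,v)<r$. Let $f=d(x,\cdot)$ on $A\cup\{v\}$ and $f(u)=t+\epsilon$, where $0<\epsilon\le\min\{r-t,d(u,v)\}$. This function is Katětov and dominates $d(x,\cdot)$, so some $z\in\Sigma$ realizes it. Since $d(z,u)\ne d(z,v)$, we have $nz\neq z$.

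*Step 3: $M_A$ is transitive on $\Sigma$.* Put $\delta=d(z,nz)\le 2r$. Any pair in $\Sigma$ at distance $\delta$ is the image of $(z,nz)$ under an element of $K$ fixing $A$ pointwise. Such elements normalize $M_A$, so the pair lies in one $M_A$-orbit.

Let $w,w'\in\Sigma$ be at distance $\ell>0$, and note that $\ell\le2r$. Extend $d(x,\cdot)|_A$ by the value $\delta$ at $w$ and the value $\max\{\delta,\ell-\delta\}$ at $w'$. The extension is Katětov and is realized in $\Sigma$. Repeating this joins $w$ to $w'$ by finitely many steps of length $\delta$ in $\Sigma$.

Finally, let $k\in K$ and let $x_1,\dots,x_m$ be distinct. Suppose that $h\in N\cap K$ agrees with $k$ at $x_1,\dots,x_{m-1}$. Step 3, with $A=\{kx_i:i<m\}$ and $x=kx_m$, lets us correct $h$ so that it also agrees with $k$ at $x_m$. Hence $N\cap K$ is dense in $K$, and $K\le N$. ∎

### 4.2 The Galois Correspondence

**Lemma 4.2.** *Let $\mathcal R$ be a nonempty family of reflexive soft correspondences on $B$ that is closed under composition and transposition. Put $E=\bigcup\mathcal R$. Then $\mathcal R$ is upward directed, and there is a soft field $p\colon B\to C$ such that*
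$$d(pb,pc)=d(b,E(c)),\qquad \overline E=\{(b,c):pb=pc\}.$$

*Proof.* Reflexivity gives $R\cup R'\subseteq R'\circ R$. So $\mathcal R$ is directed and $E$ is an equivalence relation. Let $\rho(b,c)$ be the infimum of the distances between points of $E(b)$ and points of $E(c)$.

If $b'\in E(b)$ and $c'\in E(c)$, then $b\in R(b')$ for some $R\in\mathcal R$. By Lemma 3.3,
$$d(b,E(c))\le d(b,R(c'))\le d(b',c').$$
Thus $\rho(b,c)=d(b,E(c))$. For $b'\in E(b)$ we get $\rho(a,c)\le d(a,b')+\rho(b,c)$, so $\rho$ is a pseudometric.

Let $p\colon B\to C$ be the associated metric quotient. The fiber through $c$ is $\overline{E(c)}$, which is Helly by Lemmas 3.3 and 2.6(ii). Identity (1) holds, so $C$ is Polish and $p$ is soft. The relation $\{pb=pc\}$ is closed and lies between $E$ and $\overline E$, so it equals $\overline E$. ∎

**Lemma 4.3.** *If $q$ and $q'$ are Urysohn fields on $U$ and $\mathrm{Aut}(q')\le\mathrm{DAut}(q)$, then $q=sq'$ for a soft field $s$.*

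*Proof.* Suppose that $q'x=q'y$. Choose $z$ with $qz=qx$ and $d(z,x)=d(z,y)=d(x,y)$. Some $g\in\mathrm{Aut}(q')$ fixes $z$ and sends $x$ to $y$. Since $g$ permutes the fibers of $q$, we have $qy=qgx=qgz=qx$. So $q$ is constant on the fibers of $q'$. Apply Remark 2.4(i) and Lemma 2.5(ii). ∎

Let $q\colon U\to C$ be Urysohn. The group $\mathrm{DAut}(q)$ is closed, being the stabilizer of the pseudometric $d(qx,qy)$. The equation $qg=\theta_q(g)q$ defines a continuous homomorphism
$$\theta_q\colon\mathrm{DAut}(q)\to\mathrm{Iso}(C)$$
with kernel $\mathrm{Aut}(q)$. It is onto by Theorem 2.2, since $\gamma q$ is Urysohn for each $\gamma\in\mathrm{Iso}(C)$. It is therefore open, as is every continuous surjective homomorphism of Polish groups [3, §1.2].

**Definition 4.4.** For a soft field $p\colon B\to C$ and a closed subgroup $\Gamma\le\mathrm{Iso}(C)$, put $G(p,\Gamma)=\theta_{p\pi}^{-1}(\Gamma)$.

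**Theorem 4.5** (Galois Correspondence). *The nontrivial closed subgroups of $\mathrm{Iso}(U)$ normalized by $\mathrm{Aut}(\pi)$ are exactly the groups $G(p,\Gamma)$.*

*Moreover, $G(p',\Gamma')\le G(p,\Gamma)$ if and only if $p=sp'$ for a soft field $s$ such that every $\gamma'\in\Gamma'$ satisfies $s\gamma'=\gamma s$ for some $\gamma\in\Gamma$. The groups are equal if and only if $p=sp'$ for an isometry $s$ with $\Gamma=s\Gamma's^{-1}$.*

*Proof.* Each $G(p,\Gamma)$ is closed and contains the nontrivial group $K$. Conversely, let $G$ be a nontrivial closed subgroup normalized by $K$. By Proposition 4.1, $K\le G$. By Theorem 3.4(ii), the family $\{R_h:h\in G\}$ is closed under composition and transposition. Let $\mathcal R$ consist of its reflexive members, which include the diagonal. Take $E$ and $p\colon B\to C$ from Lemma 4.2, and put $q=p\pi$.

If $g\in\mathrm{Aut}(q)$, then $R_g\subseteq\overline E$, and Theorem 3.4(iii) gives $g\in G$. So $\mathrm{Aut}(q)\le G$.

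Next, let $g\in G$ and $x,y\in U$. Take $R\in\mathcal R$ and $b\in R(\pi y)$, and choose $y'\in\pi^{-1}(b)$ with $d(x,y')=d(\pi x,b)$. The pair $(\pi gy,\pi gy')$ lies in $R_g\circ R\circ R_g^{-1}$. This relation is reflexive and so belongs to $\mathcal R$. Hence $qgy=qgy'$, and
$$d(qgx,qgy)\le d(x,y')=d(\pi x,b).$$
Taking the infimum over $b\in E(\pi y)$ gives $d(qgx,qgy)\le d(qx,qy)$. The same holds for $g^{-1}$, so $g\in\mathrm{DAut}(q)$.

We have shown that $\mathrm{Aut}(q)\le G\le\mathrm{DAut}(q)$. Since $\theta_q$ is open and onto, $\Gamma=\theta_q(G)$ is closed, and $G=G(p,\Gamma)$.

Suppose now that $G(p',\Gamma')\le G(p,\Gamma)$. Lemma 4.3 gives $p=sp'$ with $s$ soft. Lift $\gamma'\in\Gamma'$ to $g\in G(p',\Gamma')$, and put $\gamma=\theta_{p\pi}(g)\in\Gamma$. Then $s\gamma'p'\pi=p\pi g=\gamma sp'\pi$, so $s\gamma'=\gamma s$. The same identities prove the converse. If the groups are equal, then $p$ and $p'$ factor through each other, so $s$ is an isometry, and the last assertion follows. ∎

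## 5 The Domain of a Urysohn Field

**Definition 5.1.** A Polish space is *reduced* if every soft field defined on it is an isometry.

**Theorem 5.2** (Classification of Domains). *Let $B$ and $B'$ be Polish spaces.*

*(i) There is a soft field $\kappa\colon B\to\mathrm{core}(B)$ with reduced target, unique up to an isometry of the target. For every soft field $p$ on $B$, we have $\kappa=sp$ with $s$ soft.*

*(ii) $\mathrm{Iso}(U_B)=\mathrm{DAut}(\kappa\pi)$. This group equals $\mathrm{DAut}(\pi)$ if and only if $B$ is reduced.*

*(iii) $U_B$ and $U_{B'}$ are isometric if and only if $\mathrm{core}(B)$ and $\mathrm{core}(B')$ are isometric.*

*Proof.* (i) By Theorem 4.5, $\mathrm{Iso}(U_B)=G(\kappa,\Gamma)$ for some soft field $\kappa\colon B\to C$ and some $\Gamma$. For any soft field $p$ on $B$, the inclusion $G(p,\{1\})\le G(\kappa,\Gamma)$ gives $\kappa=sp$ with $s$ soft.

If $t$ is a soft field on $C$, then taking $p=t\kappa$ gives $st=\mathrm{id}$. So $t$ is injective, and $C$ is reduced. If $p$ has reduced target, then $s$ is an isometry, which proves uniqueness.

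(ii) We have $\mathrm{Iso}(U_B)=G(\kappa,\Gamma)\le\mathrm{DAut}(\kappa\pi)$. Since $\mathrm{DAut}(\pi)=G(\mathrm{id},\mathrm{Iso}(B))$, the second claim follows from the last assertion of Theorem 4.5.

(iii) The field $\kappa\pi$ is soft and has reduced target, so $\mathrm{core}(U_B)\cong\mathrm{core}(B)$. It is also Urysohn, so $U_B\cong U_{\mathrm{core}(B)}$. These two facts give the two implications. ∎

In particular, $U_B\cong\mathbb U$ exactly when the core is a point, that is, when $B$ is finitely hyperconvex.

To compute linear examples, we use two classical results on real Banach spaces.

* A space $M$ is an *$L_1$-predual*, meaning that $M^*$ is isometric to some $L_1(\mu)$, if and only if $M$ is finitely hyperconvex. In that case $M^{**}$ is finitely hyperconvex too [7, Chapters IV and VI].
* A closed subspace $M\subseteq X$ is an *M-ideal*, meaning that $X^*=M^\perp\oplus_1Z$ for some subspace $Z$, if and only if the following holds. Whenever finitely many closed balls have a common point and each meets $M$, their $\epsilon$-enlargements have a common point in $M$ for every $\epsilon>0$ [5, Theorem I.2.2].

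**Proposition 5.3.** *A separable real Banach space $X$ has a largest M-ideal $J$ that is an $L_1$-predual, and $\mathrm{core}(X)=X/J$.*

*Proof.* If $\phi$ is a similarity of $X$ onto itself, then $\kappa\phi$ is soft once its target is rescaled. So $\kappa$ factors through $\kappa\phi$. The relation $\kappa x=\kappa y$ is therefore invariant under translations and under multiplication by nonzero scalars. Its classes are thus the cosets of a closed subspace $J$, and (1) identifies the core with $X/J$.

A quotient map $X\to X/M$ is soft exactly when $M$ is Helly. By Theorem 5.2(i), $J$ is the largest Helly subspace. The two results above show that every Helly subspace is an M-ideal and an $L_1$-predual.

Conversely, let $M$ have both properties, so that $X^{**}=M^{\perp\perp}\oplus_\infty Y$. Let $(x_i,r_i)_{i\le n}$ be a ball system with $d(x_i,M)\le r_i$, and decompose $x_i=m_i+y_i$ accordingly. Then $\|y_i\|\le r_i$, and $(m_i,r_i)$ is a ball system in $M^{\perp\perp}\cong M^{**}$. A solution $m$ satisfies $\|x_i-m\|\le r_i$ for all $i$.

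Give $X^n$ the norm $\max_i\|v_i\|/(r_i+\epsilon)$, and let $\Delta$ be the diagonal copy of $M$. By the Hahn–Banach theorem,
$$d((x_i),\Delta)=d((x_i),\Delta^{\perp\perp})<1.$$
So $(x_i,r_i+\epsilon)$ has a solution in $M$, and $M$ is Helly by Lemma 2.6(i). ∎

**Remark 5.4.** A Euclidean space of dimension at least two has only the trivial M-ideals and is not an $L_1$-predual, so it is reduced. Every totally disconnected Polish space is reduced by Remark 2.4(iii). This covers the binary words proposed as attributes in [1]. For all these targets, the metric of $U_B$ determines $\pi$ up to an isometry of $B$.

## 6 Maximal Subgroups

**Theorem 6.1.** *Let $\pi\colon U\to B$ be a Urysohn field, where $B$ is $\mathbb U$ or a complete separable $\mathbb R$-tree with more than one point. Then $U\cong\mathbb U$, and:*

*(i) $\mathrm{DAut}(\pi)$ is maximal among the proper closed subgroups of $\mathrm{Iso}(U)$;*

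*(ii) it is maximal among all proper subgroups if and only if $B$ is bounded;*

*(iii) two such subgroups of $\mathrm{Iso}(\mathbb U)$ are conjugate if and only if the targets are isometric.*

*Proof.* The space $B$ is finitely hyperconvex. For a tree, this holds because finitely many pairwise intersecting subtrees have a common point. So $\mathrm{core}(B)$ is a point. By Theorem 5.2, $U\cong\mathbb U$ and $\mathrm{DAut}(\pi)$ is a proper subgroup.

(i) First let $B=\mathbb U$, and suppose that $G(p,\Gamma)$ strictly contains $\mathrm{DAut}(\pi)$. Then $p$ is not injective, so it identifies some pair at distance $r>0$. By Theorem 4.5, the relation $pb=pc$ is invariant under $\mathrm{Iso}(B)$. Hence $p$ identifies all pairs at distance $r$. Any two points of $\mathbb U$ are joined by a chain of such pairs, so $p$ is constant and $G(p,\Gamma)=\mathrm{Iso}(U)$.

Now let $B$ be a tree. Take $g\notin\mathrm{DAut}(\pi)$, and let $H$ be the abstract group generated by $K$ and $g$. If both projections of $R_g$ were injective, they would be isometries, and $g$ would lie in $\mathrm{DAut}(\pi)$. Replacing $g$ by $g^{-1}$ if necessary, we may assume that some section of $R_g$ has two points. By Lemma 3.3 and Remark 2.4(iii), that section contains an arc $I$ of length $2\delta>0$. The soft correspondence $S=R_g\circ R_g^{-1}$ is reflexive and symmetric, and it contains $I\times I$.

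Given $e\in B$, let $a$ be its nearest point in $I$, and let $b$ be an endpoint of $I$ with $d(a,b)\ge\delta$. Since $b\in S(a)$, Lemma 3.3 gives $d(b,S(e))\le d(e,I)$. The set $S(e)$ is a closed subtree containing $e$, so its point $e'$ nearest to $b$ lies on $[e,b]=[e,a]\cup[a,b]$. Consequently,
$$e'\in S(e),\qquad d(e',I)\le\max\{0,\,d(e,I)-\delta\}.$$
It follows that the iterated composite $S^{2n+1}$ contains every pair of points within $n\delta$ of $I$. The increasing union of the $S^n$ is thus $B\times B$. By Theorem 3.4(i) and (ii), $H$ contains the double coset of each $S^n$. By Theorem 3.4(iii), $H$ is dense.

(ii) If $B$ is bounded, it is a tree, and the preceding argument gives $h\in H$ with $R_h=B\times B$. For any $u\in\mathrm{Iso}(U)$ we have $R_h\circ R_u=R_h$. By Theorem 3.4, $KhKuK$ meets $KhK$, so $u\in H$. Hence $H=\mathrm{Iso}(U)$.

If $B$ is unbounded, consider the subgroup
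$$L=\Big\{g:\ \sup_{x\in U} d(\pi gx,\gamma\pi x)<\infty\text{ for some }\gamma\in\mathrm{Iso}(B)\Big\},$$
which contains $\mathrm{DAut}(\pi)$. The relation $B\times B$ is soft by finite hyperconvexity. So is $\{(b,c):d(b,c)\le1\}$: to solve a system $((b_i,c_i),r_i)$ over $b$, solve the system formed by the pairs $(c_i,r_i)$ and $(b,1)$. By Theorem 3.4(i), the first relation provides an isometry outside $L$, and the second provides one in $L\setminus\mathrm{DAut}(\pi)$.

(iii) We have $g^{-1}\mathrm{DAut}(\pi')g=\mathrm{DAut}(\pi'g)$. If this equals $\mathrm{DAut}(\pi)$, then $\pi$ and $\pi'g$ factor through each other by Lemma 4.3, so the targets are isometric. The converse follows from Theorem 2.2. ∎

For $B=\mathbb U$ and $B=\mathbb R$, these maximal closed subgroups act transitively on $\mathbb U$, since $\theta_\pi$ is onto and $K$ is transitive on each fiber. The intervals $[0,\ell]$, $\ell>0$, give continuum many non-conjugate closed subgroups that are maximal as abstract subgroups.

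## 7 Summary and Discussion

The metric of the domain of a Urysohn field retains exactly the core of the target. The closed groups between the automorphisms of the field and the isometries of the domain are all described by soft quotients of the target and their isometries. Both facts rest on Proposition 3.1, which reduces the relative position of two Urysohn fields to a relation between their values.

Three questions are left open: (i) whether the topological group $\mathrm{Aut}(\pi)$, without its action on $U$, determines $B$ up to scaling; (ii) for which targets other than trees $\mathrm{DAut}(\pi)$ is maximal as an abstract subgroup; (iii) whether the core of a compact space can be described without reference to all of its soft quotients or correspondences.

## A Appendix

*Proof of Lemma 2.6.* (i) This is the approximation argument of [2]; see also [10, Lemma 2.2]. Suppose that $y_n\in F$ solves $(x_i,r_i+2^{-n})$. Add the pair $(y_n,2^{-n})$ to the original system, and apply the hypothesis with $\epsilon=2^{-n-1}$. This gives $y_{n+1}\in F$ solving $(x_i,r_i+2^{-n-1})$, with $d(y_n,y_{n+1})\le2^{1-n}$. The limit of $(y_n)$ is a solution in $F$.

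(ii) Let $F$ be the closure, and take a ball system with $d(x_i,F)\le r_i$. By directedness, a single member of the family is within $r_i+\epsilon$ of every $x_i$. Apply (i).

(iii) We first prove the following claim. *For $s>0$, a ball system with $d(x_i,F)\le r_i$ and $d(x_i,F')\le r_i+s$ has a solution $y\in F$ with $d(y,F')\le s$.*

Suppose that $y\in F$ and $t\ge0$ satisfy
$$d(y,F')\le s,\qquad d(y,x_i)\le r_i+t\quad\text{for all }i.\tag{3}$$
Any point of $F\cap F'$ satisfies (3) for large $t$. Put $t'=\max\{0,t-2s\}$. The pairs $(x_i,r_i+t'+s)$ and $(y,s)$ form a ball system, which has a solution $y'\in F'$. The pairs $(x_i,r_i+t')$ and $(y',s)$ then form a ball system, which has a solution $y''\in F$. Thus (3) holds for $y''$ and $t'$. After finitely many repetitions we reach $t=0$, proving the claim.

Now take a system as in (iii). The claim gives a solution $y_0\in F$ with $d(y_0,F')\le1$. Given a solution $y_n\in F$ with $d(y_n,F')\le2^{-n}$, add the pair $(y_n,2^{-n-1})$ to the original system and apply the claim with $s=2^{-n-1}$. We obtain a solution $y_{n+1}\in F$ within $2^{-n-1}$ of both $y_n$ and $F'$. The sequence converges to a solution in $F\cap F'$. ∎

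## References

[1] S. Anbouhi, W. Mio and O. B. Okutan, *Universal mappings and analysis of functional data on geometric domains*, arXiv:2208.04782 (2022).

[2] N. Aronszajn and P. Panitchpakdi, *Extension of uniformly continuous transformations and hyperconvex metric spaces*, Pacific J. Math. 6 (1956), 405–439.

[3] H. Becker and A. S. Kechris, *The Descriptive Set Theory of Polish Group Actions*, Cambridge University Press, 1996.

[4] M. Doucha, *Universal and homogeneous structures on the Urysohn and Gurarij spaces*, arXiv:1503.05204 (2015).

[5] P. Harmand, D. Werner and W. Werner, *M-Ideals in Banach Spaces and Banach Algebras*, Lecture Notes in Math. 1547, Springer, 1993.

[6] W. Kubiś, *Injective objects and retracts of Fraïssé limits*, arXiv:1107.4620 (2011).

[7] J. Lindenstrauss, *Extension of compact operators*, Mem. Amer. Math. Soc. 48 (1964).

[8] J. Melleray, *Topology of the isometry group of the Urysohn space*, arXiv:0907.0413 (2009).

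[9] B. Miesch, *Gluing hyperconvex metric spaces*, arXiv:1502.00826 (2015).

[10] B. Miesch and M. Pavón, *Ball intersection properties in metric spaces*, arXiv:1610.03307 (2016).

[11] E. V. Shchepin, *Topology of limit spaces of uncountable inverse spectra*, Russian Math. Surveys 31:5 (1976), 155–191.

[12] K. Tent and M. Ziegler, *On the isometry group of the Urysohn space*, arXiv:1109.3811 (2011).

[13] S. Thomas, *Reducts of the random graph*, J. Symbolic Logic 56 (1991), 176–181.

[14] V. V. Uspenskij, *On subgroups of minimal topological groups*, Topology Appl. 155 (2008), 1580–1606.
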